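# Beyond the Frontier: The Limit of Design-Conditional Inference in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality corrections for logistic regression require an estimate of the signal strength. The SLOE estimator of Yadlowsky et al. (2021) provides one when the maximum likelihood estimator (MLE) exists, with a guarantee that averages over Gaussian features. Other estimators work past the separability frontier, where the MLE stops existing. We show that no such extension can be valid conditionally on the features, even if they are Gaussian with known covariance and the signal strength is bounded. Past the frontier, the outcomes generated by a fixed coefficient vector can be imitated, to any given accuracy in total variation, by a mixture of logistic models whose signal is much stronger but does not grow with the sample size. The threshold is exact: inside the frontier, a single test distinguishes the fixed vector from every vector at a constant distance from it. It follows that, at every aspect ratio, no estimator of the signal strength is conditionally consistent uniformly over a sufficiently large bounded parameter set.

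## 1 Introduction

Logistic regression relates a binary outcome, coded here as $y\in\{-1,1\}$, to features $X\in\mathbb R^d$ through

$$P(y\mid X)=g(y\,\beta^\top X),\qquad g(t):=\frac1{1+e^{-t}}. \tag{1}$$

The model places no restriction on the distribution of the features. Accordingly, its classical confidence intervals (CIs) hold conditionally on the observed feature matrix.

These CIs fail when $d$ is proportional to the sample size $n$. Sur and Candès (2019) derived a correction that depends on the signal strength $\gamma^2:=\operatorname{var}(\beta^\top X)$. Yadlowsky et al. (2021) made it practical with SLOE, an estimator built from leave-one-out (LOO) logits. Their guarantee has two restrictions: the MLE must exist, and probabilities are averaged over the features. Regularized and moment-based methods avoid the first restriction, so it can look like a defect of maximum likelihood alone.

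This paper shows that the two restrictions cannot both be removed. Given the features, the boundary at which the MLE ceases to exist is a barrier for every procedure. We construct indistinguishable alternatives everywhere beyond this boundary (Theorem 1) and show that there are none inside it (Theorem 2). The construction uses the LOO formula behind SLOE to design a randomized fit whose overfitted predictions are, almost exactly, the correct probabilities for its own training labels.

## 2 Preliminaries

This section recalls the separability frontier and compares two kinds of guarantee for estimating the signal strength.

### 2.1 Logistic Regression and the Separability Frontier

We consider a sequence of problems in which:

- $n,d\to\infty$ and $d/n\to\kappa\in(0,\infty)$.
- The rows $X_i$ of $\mathbf X$ are iid $N(0,\Sigma)$, with $\Sigma$ known and positive definite.
- A deterministic reference vector $\beta_0$ has $\|\beta_0\|_\Sigma=\gamma_0\ge0$, where $\|\beta\|_\Sigma^2:=\beta^\top\Sigma\beta$.

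We write $P_\beta$ for the law of $(y_1,\dots,y_n)$ **given** $\mathbf X$, and $t_+:=\max(t,0)$.

Let $Z$ be standard normal with density $\varphi$, and let $W$ be independent of $Z$ with density $2g(\gamma_0w)\varphi(w)$. Define

$$\kappa_\star(\gamma_0):=\min_{r\in\mathbb R}\mathbb E(Z-rW)_+^2. \tag{2}$$

Candès and Sur (2020) showed that, with probability tending to one, the MLE exists if $\kappa<\kappa_\star(\gamma_0)$ and the data are linearly separable if $\kappa>\kappa_\star(\gamma_0)$. The frontier is at most $1/2$, equals $1/2$ at $\gamma_0=0$ (Cover, 1965), and tends to zero as $\gamma_0\to\infty$.

### 2.2 Estimating the Signal Strength

For an estimator $\hat\gamma$ and a bounded parameter set, consider

$$\sup_\beta\ \mathbb E_{\mathbf X}\,P_\beta\big(|\hat\gamma-\|\beta\|_\Sigma|>\epsilon\big)
\qquad\text{and}\qquad
\mathbb E_{\mathbf X}\,\sup_\beta\ P_\beta\big(|\hat\gamma-\|\beta\|_\Sigma|>\epsilon\big). \tag{3}$$

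The first is small if, for each $\beta$, the method works on most feature matrices. The second is small if, on most feature matrices, the method works for every $\beta$. We call the second guarantee *design-conditional*. Least squares provides it in the Gaussian linear model for every $\kappa<1$.

The existing high-dimensional methods have guarantees that average over the features. Besides SLOE, they include those of Kong and Valiant (2018), Bellec (2022) and Sterzinger (2026). With known $\Sigma$, Chen, Liu and Mukherjee (2024) estimate the signal strength and individual coefficients at rate $n^{-1/2}$ for every $\kappa$. The lower bound of Chen and Mazumdar (2026) for estimating $\gamma\geq1$ has order $\sqrt{\gamma^3/n}$. Neither rate changes at the frontier.

Conditioning on an ancillary design is known to change what is achievable in other problems (Brown, 1990; Robins and Ritov, 1997). Here the closest earlier observation is separability itself. Past the frontier, one can draw labels from $P_{\beta_0}$, choose a separating vector with all margins at least $\Gamma$, and draw new labels from that vector. The two draws agree except with probability $ne^{-\Gamma}$. This argument needs $\Gamma$ to exceed $\log n$, so it says nothing about bounded signal strength. When the signal is bounded, a constant fraction of the new labels differ from the old ones, and these changes must leave the joint distribution intact.

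## 3 A Sharp Limit for Design-Conditional Inference

We first give the lower bound and then show that its range cannot be enlarged. Proofs are in the appendices.

### 3.1 Imitation Beyond the Frontier

**Theorem 1.** *Assume $\kappa>\kappa_\star(\gamma_0)$. There are $c,C>0$, depending only on $(\kappa,\gamma_0)$, such that for every fixed $\Gamma\ge C$ there are priors $\pi_{\mathbf X}$ with*

$$\limsup_{n\to\infty}\ \mathbb E_{\mathbf X}\,\mathrm{TV}\Big(P_{\beta_0},\int P_\beta\,\pi_{\mathbf X}(d\beta)\Big)\le Ce^{-c\Gamma}.$$

*With probability tending to one, $\pi_{\mathbf X}$ is supported on vectors satisfying*

$$c\Gamma\le\|\beta\|_\Sigma\le C\Gamma,\qquad \max_i|X_i^\top(\beta-\beta_0)|\le\Gamma.$$

*Given a deterministic $\ell$ with $\ell^\top\beta_0=0$ and $\ell^\top\Sigma^{-1}\ell=1$, and any $|s|\le c\Gamma$, we may also require $\ell^\top\beta=s$.*

To describe the prior, draw labels from $P_{\beta_0}$ and set $a_i=y_iX_i$. Let $F(t,u)$ be a distribution function in $t\in[-1,1]$ for each $u$. Draw independent uniform variables $U_i$ and solve

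$$\sum_i u_ia_i=0,\qquad F(a_i^\top b,u_i)=U_i\quad(i=1,\dots,n) \tag{4}$$

for $(b,u)$. These are estimating equations for a randomized loss, with margins $t_i=a_i^\top b$ and loss derivatives $u_i$. The prior is the law of $\beta=\beta_0+\Gamma b$.

Now reveal $b$ and the products $y_iu_i$. If the posterior of the labels were $P_\beta$, the imitation would be exact. A change of variables shows that, given the other labels, the likelihood of label $i$ is proportional to

$$F_t(t_i,u_i)-q_i^{-1}F_u(t_i,u_i).$$

Subscripts on $F$ denote derivatives, and $q_i$ is the analogue of the LOO leverage $X_i^\top H_{-i}^{-1}X_i$ in SLOE. The $q_i$ concentrate around a constant $\tau$ at rate $n^{-1/2}$. We therefore choose $F$ to solve

$$(\mathcal LF)(t,u)=e^{\Gamma t}(\mathcal LF)(-t,-u),\qquad \mathcal L:=\partial_t-\tau^{-1}\partial_u. \tag{5}$$

The operator $\mathcal L$ differentiates with the LOO margin $t+\tau u$ held fixed. Because we solve (5) exactly, each label contributes only $O(e^{-c\Gamma}/n)$ to the relative entropy. This removes the factor $n$ from the separability argument.

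**Remark.** Computing the density of a randomized fit from its estimating equations is a device from objective perturbation (Chaudhuri et al., 2011) and approximate co-sufficient sampling (Barber and Janson, 2022). Our LOO expansion follows the method of El Karoui (2018) and Sur and Candès (2019). The new step is equation (5) and its solution.

### 3.2 Detection Inside the Frontier

**Theorem 2.** *Assume $\kappa<\kappa_\star(\gamma_0)$. For every $\epsilon>0$ there are acceptance regions $\mathcal A(\mathbf X)\subset\{-1,1\}^n$ with*

$$\mathbb E_{\mathbf X}P_{\beta_0}(\mathcal A)\to1,\qquad \sup_{\mathbf X}\ \sup_{\|\beta-\beta_0\|_\Sigma\ge\epsilon}P_\beta(\mathcal A)\to0.$$

To see why existence of the MLE matters, note that its absolute residuals are positive weights with $\sum_iw_ia_i=0$. Flipping label $i$ multiplies the likelihood ratio $P_\beta/P_{\beta_0}$ by $e^{-a_i^\top(\beta-\beta_0)}$. By Jensen's inequality, flipping a label chosen in proportion to $w_i$ increases the expected likelihood ratio of every alternative at once.

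The proof uses smoother weights of the same kind and shows that such flips nearly preserve $P_{\beta_0}$. A likelihood ratio has mean one, so it can keep growing only if it was small on typical labels to begin with.

## 4 Applications

We give two consequences for the quantities used in dimensionality-corrected inference.

### 4.1 Signal Strength

**Corollary 1.** *For every $\kappa>0$ there are $c,C>0$ such that, for every $\bar\gamma\ge C$,*

$$\liminf_{n\to\infty}\ \mathbb E_{\mathbf X}\inf_{\hat\gamma}\sup_{\|\beta\|_\Sigma\le\bar\gamma}P_\beta\big(|\hat\gamma-\|\beta\|_\Sigma|\ge c\bar\gamma\big)\ge\tfrac12-Ce^{-c\bar\gamma}.$$

To see this, choose $\gamma_0$ with $\kappa_\star(\gamma_0)<\kappa$ and take $\Gamma$ to be a small multiple of $\bar\gamma$ in Theorem 1. An estimator with error below $c\bar\gamma$ distinguishes $\beta_0$ from the prior, while the two errors of any test sum to at least $1-\mathrm{TV}$.

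Thus the conditional error is of the same order as the parameter set, although the error averaged over the features is of order $n^{-1/2}$. For $\kappa>1/2$ we can take $\beta_0=0$. Fair coin flips are then imitated by strongly predictive models whose probabilities all lie in the fixed interval $[g(-\Gamma),g(\Gamma)]$.

### 4.2 Null Coefficients

**Corollary 2.** *Assume $\kappa>\kappa_\star(\gamma_0)$, $\Sigma=I$, $\beta_{0,j}=0$ and $\bar\gamma\ge C$. Suppose a CI for $\beta_j$ has conditional coverage at least $1-\alpha$ for all $\|\beta\|\le\bar\gamma$, on a set of feature matrices with probability tending to one. Under $\beta_0$, its length is at least $c\bar\gamma$ with probability at least $1-2\alpha-Ce^{-c\bar\gamma}-o(1)$.*

Indeed, apply Theorem 1 with $\ell=e_j$ and $s=\pm c\Gamma$. Under $\beta_0$, the CI contains each of these two values with probability at least $1-\alpha-Ce^{-c\Gamma}-o(1)$.

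The conclusion fails inside the frontier. There one can report $[-\epsilon,\epsilon]$ when the test of Theorem 2 accepts, and the whole line otherwise.

## 5 Discussion

**The Role of Random Features.** Our priors depend on $\mathbf X$, so they do not contradict any averaged guarantee. They show that past the frontier these guarantees rely on $\beta$ being fixed before the features are drawn. No check on $\mathbf X$ can replace that assumption, because our feature matrices are exactly Gaussian.

**What Remains Open.** The constant $\Gamma$ in Theorem 1 must be large, and we do not determine its smallest value. The test in Theorem 2 is built for a given $\beta_0$. It locates the threshold for imitation exactly, but it does not give one estimator that is conditionally consistent throughout the region where the MLE exists.

## References

- Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.
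- Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18.
- Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *JMLR* 12.
- Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
- Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
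- Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis-Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
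- Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.
- Yadlowsky, S., Yun, T., McLean, C. and D'Amour, A. (2021). SLOE: A faster method for statistical inference in high-dimensional logistic regression. arXiv:2103.12725.

## A Proofs

The constants $c,C>0$ may change between lines and never depend on $n$. After a change of basis, $\Sigma=I$ and $\beta_0=\gamma_0e_1$. Unless stated otherwise, labels are drawn from $P_{\beta_0}$.

We use the first $p\le d$ features, where $p/n\to\kappa'\in(0,1)$. Let $A$ have rows $a_i=y_i(X_{i1},\dots,X_{ip})$. Its first column $\mathbf W$ consists of iid copies $W_i$ of $W$, and its other columns form an independent standard Gaussian matrix $G$. In particular, the density of $a_i$ is at most twice the standard Gaussian density. The singular values of $A$ do not depend on the labels, and they lie in $[c\sqrt n,C\sqrt n]$ with probability $1-O(e^{-cn})$.

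Let $y^S$ denote $y$ with the labels in $S$ flipped. The law of $(\mathbf X,y^S)$ has density $\prod_{i\in S}e^{-\gamma_0W_i}$ with respect to that of $(\mathbf X,y)$. By Cauchy–Schwarz, for every event $\mathcal E$,

$$\mathbb P\big((\mathbf X,y^S)\in\mathcal E\big)\le C^{|S|}\,\mathbb P\big((\mathbf X,y)\in\mathcal E\big)^{1/2}. \tag{6}$$

An event is *negligible* if its probability is $o(n^{-k})$ for every $k$. A variable is $\mathcal O(\epsilon_n)$ if, after it is set to zero on a negligible event, its $L^k$ norm is at most $C_k\epsilon_n$ for every $k$.

Both theorems use the next two lemmas, which are proved in Appendix B. The first is a quantitative form of the Candès–Sur transition.

**Lemma 1.** *For some $\delta\in(0,1)$, the following hold with probability $1-O(e^{-cn})$.*

*(a) If $\kappa'>\kappa_\star(\gamma_0)$, every $u\in\ker A^\top$ has at least $\delta n$ coordinates with $u_j\ge\delta\|u\|/\sqrt n$.*

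*(b) If $\kappa'<\kappa_\star(\gamma_0)$, every $t$ in the column space of $A$ has $\|t_+\|\ge\delta\|t\|$.*

For the second lemma, fix constants $R>0$ and $0<\tau_-\le\tau_+$. Let $\phi_i:\mathbb R\to\mathbb R$ be iid random functions, independent of $A$. Assume that their first three derivatives are bounded by $C$, that $\phi_i'\ge-\tau_-/4$, and that $\phi_i(0)$ has bounded moments of every order. For $I=[n]$ or $I=[n]\setminus\{i\}$, the latter written $-i$, consider the system

$$A_I^\top u=0,\qquad \phi_j(u_j)=a_j^\top b\quad(j\in I). \tag{7}$$

If a diagonal matrix $D$ is positive definite on $\ker A_I^\top$, define the symmetric matrix $M_I(D)$ by

$$a^\top M_I(D)a=\min\{v^\top Dv:A_I^\top v=a\}. \tag{8}$$

For positive $D$ this is the inverse Hessian $(A_I^\top D^{-1}A_I)^{-1}$. Call $I$ *regular* if:

- **(R1)** The singular values of $A_I$ lie in $[c\sqrt n,C\sqrt n]$.
- **(R2)** System (7) has exactly one solution, and it satisfies $\|u\|\le R\sqrt n$ and $\|b\|\le C$.
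- **(R3)** For every $u'\in\mathbb R^I$ with $\|u'\|\le2R\sqrt n$, the matrix $D=\operatorname{diag}(\phi_j'(u_j'))$ satisfies $v^\top Dv\ge c\|v\|^2$ on $\ker A_I^\top$ and $\operatorname{tr}M_I(D)\in[\tau_-,\tau_+]$.

**Lemma 2.** *Suppose all $n+1$ index sets are regular on an event $\mathcal G$ with negligible complement. Let $(b,u)$ be the full solution, $D=\operatorname{diag}(\phi_j'(u_j))$, and $\bar\tau=\mathbb E[\operatorname{tr}M_{[n]}(D)\mid\mathcal G]$. Let $b^{(-i)}$ be the solution without observation $i$. Then:*

*(a) $q_i:=a_i^\top M_{-i}(D_{-i})a_i=\bar\tau+\mathcal O(n^{-1/2})$.*

*(b) $S_i:=a_i^\top b^{(-i)}=\phi_i(u_i)+\bar\tau u_i+\mathcal O(n^{-1/2})$.*

*(c) If $\psi(0),\psi',\psi''$ are bounded and $f(W)$ has all moments, then $n^{-1}\sum_jf(W_j)\psi(u_j)$ is a deterministic number plus $\mathcal O(n^{-1/2})$.*

*The implied constants depend only on the constants in the hypotheses.*

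### A.1 Proof of Theorem 1

We may assume $\ell=e_d$, taking $s=0$ if no $\ell$ is given. Let $p=\min(d-1,\lfloor3n/4\rfloor)$, so that $\kappa_\star(\gamma_0)<\kappa'<1$. Put $\xi_i=X_{id}$ and $\theta=s/\Gamma$. The proof has four steps: we construct $F$, verify regularity, choose $\tau$, and compute the posterior of the labels.

**Step 1: The randomized loss.** Take $\delta$ from Lemma 1(a). Fix $\rho>0$ with $6\sqrt\rho\le\delta^2/8$ and $16\rho\le\kappa'$, and suppose $|\theta|\le\rho$. Choose smooth functions $K_1\le K_0$ with positive derivatives, equal to the identity outside $(\rho/2,1-\rho/2)$, such that

$$K_0(\rho)\ge1-\rho,\qquad K_1(1/2)\le\rho.$$

Let $K(t,u)=g(-u)K_0(t)+g(u)K_1(t)$ and $B(t,u)=K(t,u)-t$. For $t\in[-1,1]$, define

$$F(t,u)=\int_{-1}^tg(\Gamma r)\,dr+B(t,u)-\frac{(\mathcal LB)(t,u)}\Gamma+\frac{e^{\Gamma t}(\mathcal LB)(-t,-u)}\Gamma. \tag{9}$$

Write $m=-F_u/F_t$ and $m_0=g'(u)(K_0-K_1)/K_t\ge0$.

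**Lemma 3.** *Fix $\tau_\pm$. For all large $\Gamma$ and all $\tau\in[\tau_-,\tau_+]$, the function $F$ satisfies (5), $F_t>0$, $F(-1,u)=0$ and $F(1,u)=1$. Uniformly in $(t,u,\tau)$,*

$$F(t,u)=K(t_+,u)+O(1/\Gamma),\qquad m=m_0+O(1/\Gamma).$$

*The first two derivatives of $m$ are bounded uniformly in $\Gamma$ and $\tau$, and $m=0$ for $|t|\le\rho/2$.*

Define $T(u;U)\in(-1,1)$ by $F(T,u)=U$, and set

$$\phi_i(u)=T(u;U_i)-\theta y_i\xi_i.$$

The variables $y_i\xi_i$ are standard normal and independent of $A$. Since $\partial_uT=m(T,u)$, the first three derivatives of $\phi_i$ are uniformly bounded, and $\phi_i'\ge-O(1/\Gamma)$. We will choose $\tau_\pm$ using only $K,\delta,\rho,\kappa'$. We then take $\Gamma$ large enough to absorb every $O(1/\Gamma)$ term.

Call $j$ *typical* if $U_j\in[3\rho,1-3\rho]$. For typical $j$, the value $t=T(u;U_j)$ satisfies $K(t_+,u)\in(2\rho,1-2\rho)$. Choose $u_0>0$ with $g(-u_0)\le\rho$. Then $K(1/2,u)\le2\rho$ for $u\ge u_0$, and $K(\rho,u)\ge1-2\rho$ for $u\le-u_0$. Hence

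$$t>\rho/2\ \text{ always},\qquad t>1/2\ \text{ if }u\ge u_0,\qquad t<\rho\ \text{ if }u\le-u_0. \tag{10}$$

We also have $K_0(t)>2\rho$ and $K_1(t)<1-2\rho$. If $t\le1/2$ then $K_1(t)\le\rho$, and otherwise $K_0(t)\ge1-\rho$. In both cases $K_0(t)-K_1(t)\ge\rho$, so

$$\phi_j'(u)\ge\rho g'(u)/\sup K_t-O(1/\Gamma). \tag{11}$$

**Step 2: Regularity.** Let $\mathcal G$ be the event that:

- the conclusion of Lemma 1(a) holds;
- at most $7\rho n$ indices are atypical, and $\|\xi\|\le2\sqrt n$;
- the matrix formed by columns $1,\dots,p,d$ of $\mathbf X$ has singular values in $[c\sqrt n,C\sqrt n]$, also after deleting any one row.

This event does not depend on $\tau$, and it has probability $1-O(e^{-cn})$. Work on $\mathcal G$. Extending vectors by zero shows that Lemma 1(a) applies to each $\ker A_I^\top$.

Set $R=9u_0/\delta^2$, and let $u\in\ker A_I^\top$ have $\|u\|\ge R\sqrt n$. At least $\delta n/2$ typical coordinates satisfy $u_j\ge\delta\|u\|/\sqrt n\ge u_0$. By (10), every other typical coordinate has $u_jT(u_j;U_j)\ge-u_0-\rho|u_j|$. Applying Cauchy–Schwarz to the atypical coordinates and the offsets gives

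$$\sum_{j\in I}u_j\phi_j(u_j)\ge\Big(\frac{\delta^2}4-\rho-\sqrt{7\rho}-2\rho\Big)\sqrt n\|u\|-u_0n>0. \tag{12}$$

The solutions of (7) correspond to the critical points of $\sum_j\int_0^{u_j}\phi_j$ on $\ker A_I^\top$. By (12), the minimum over the ball of radius $R\sqrt n$ is attained in its interior, and there are no critical points outside that ball. So a solution exists. It has $\|b\|\le C$ because $\|A_Ib\|\le(1+2\rho)\sqrt n$.

Next let $\|u'\|\le2R\sqrt n$ and $D=\operatorname{diag}(\phi_j'(u_j'))$. At most $\rho n$ coordinates have $|u_j'|>2R/\sqrt\rho$. By (11), $D_{jj}\ge c_1>0$ outside a set $J$ with $|J|\le8\rho n\le\delta n/2$. All diagonal entries lie between $-O(1/\Gamma)$ and $1+\sup m_0$. Lemma 1(a) therefore gives

$$v^\top Dv\ge\big(c_1\delta^3/2-O(1/\Gamma)\big)\|v\|^2\qquad(v\in\ker A_I^\top).$$

This proves the first part of (R3), and also uniqueness in (R2).

For the trace, taking $v=A_I(A_I^\top A_I)^{-1}a$ in (8) gives a constant upper bound $\tau_+$. For the lower bound, let $\Pi$ project onto the orthogonal complement of $\{a_j:j\in J\}$. The minimizer in (8) satisfies $\|\Pi a\|\le C\sqrt n\|v_{J^c}\|$. It also satisfies $\|v\|\le C\|a\|/\sqrt n$ by (17), which does not use the trace bound. Thus

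$$a^\top M_I(D)a\ge\frac cn\|\Pi a\|^2-\frac{O(1/\Gamma)}n\|a\|^2.$$

Since $\operatorname{tr}\Pi\ge p-8\rho n$, the trace is at least a constant $\tau_->0$. The hypotheses of Lemma 2 now hold, uniformly over large $\Gamma$ and $\tau\in[\tau_-,\tau_+]$.

**Step 3: The prior.** On $\mathcal G$, the solution is continuous in $\tau$ by uniqueness and the implicit function theorem. By bounded convergence, $\tau\mapsto\bar\tau$ is a continuous map of $[\tau_-,\tau_+]$ into itself. For each $n$, choose a fixed point. Lemma 2(a) then gives

$$q_i=\tau+\mathcal O(n^{-1/2}). \tag{13}$$

Let $\pi_{\mathbf X}$ be the law, given $\mathbf X$ and $\mathcal G$, of

$$\beta=\beta_0+\Gamma(b,0,\dots,0,\theta).$$

Define it arbitrarily if $\mathbb P(\mathcal G\mid\mathbf X)=0$. Put $h=\mathbf X(\beta-\beta_0)/\Gamma$, so that $t_i:=y_ih_i=T(u_i;U_i)$. Then $\|h\|_\infty<1$, and $\|h\|\ge c\sqrt n$ by (10). The singular value bounds give the claims about the support, and $\beta_d=s$ by construction.

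**Step 4: The posterior.** Fix $\mathbf X$, and let $N$ be an orthonormal basis for the orthogonal complement of its first $p$ columns. The vector $\nu=(y_iu_i)_i$ lies in this complement, which does not depend on $y$. For fixed $y$, system (7) reads

$$U_i=F(y_ih_i,y_i\nu_i).$$

The map $(b,\nu)\mapsto U$ is injective on the preimage of $\mathcal G$, by (R2). Its differential is $dU_i=y_iF_t\,(dh_i-D_{ii}\,d\nu_i)$, where $dh$ ranges over the span of the first $p$ columns. Changing variables, the density of $(y,b,\nu)$ on $\mathcal G$ is proportional to

$$P_{\beta_0}(y)\prod_iF_t(y_ih_i,y_i\nu_i)\cdot|\det(N^\top DN)|\cdot1_{\mathcal G},\qquad D_{ii}=m(y_ih_i,y_i\nu_i). \tag{14}$$

With $(b,\nu)$ fixed, flipping $y_i$ changes only $U_i$ and $D_{ii}$. Outside a negligible event, $\mathcal G$ survives any change to one pair $(y_i,U_i)$. This follows from (6) and the slack between $6\rho n$ and $7\rho n$.

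As a function of $D_{ii}$, the determinant in (14) is proportional to $q_i+D_{ii}$. To see this, note that the signs $y$ do not affect a diagonal quadratic form, so we may work on $\ker A^\top$. Extend a basis of $\ker A_{-i}^\top$ by the vector $(-v,1)$, where $v$ attains the minimum defining $q_i$. This vector is $D$-orthogonal to the others, and its quadratic form is $q_i+D_{ii}$.

Write $m^\pm=m(\pm t_i,\pm u_i)$. Since $\mathcal LF=F_t(1+m/\tau)$, equations (5) and (14) show that the posterior odds of $y^{\{i\}}$ against $y$ are

$$e^{-y_iX_i^\top\beta}\,\omega_i,\qquad \omega_i=\frac{(q_i+m^-)(\tau+m^+)}{(q_i+m^+)(\tau+m^-)}.$$

The first factor is the corresponding odds under $P_\beta$. By (13), $\log\omega_i=\mathcal O(n^{-1/2})$. Moreover, $\omega_i=1$ when $|t_i|\le\rho/2$, and otherwise $|X_i^\top\beta|\ge\Gamma\rho/2-\gamma_0|W_i|$.

The relative entropy of a Bernoulli law with logit $z+\Delta$ from one with logit $z$ is at most $C\Delta^2e^{-|z|}$ when $|\Delta|\le1$. It is always at most $1+|z|$, which controls the negligible events. Let $Q$ be the posterior of $y$ given $(\mathbf X,b,\nu,\mathcal G)$. Since $P_\beta$ is a product measure, subadditivity of entropy (Boucheron et al., 2013, Chapter 4) gives

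$$\mathrm{KL}(Q\|P_\beta)\le\sum_i\mathbb E_Q\,\mathrm{KL}\big(Q(y_i\in\cdot\mid y_{-i})\,\big\|\,P_\beta(y_i\in\cdot)\big).$$

Taking expectations and applying Cauchy–Schwarz to $e^{\gamma_0|W_i|}(\log\omega_i)^2$,

$$\mathbb E\big[1_{\mathcal G}\mathrm{KL}(Q\|P_\beta)\big]\le Ce^{-\Gamma\rho/2}+o(1).$$

Averaging $Q$ over $(b,\nu)$ gives the law of $y$ given $(\mathbf X,\mathcal G)$. Averaging $P_\beta$ gives the mixture in the theorem. By convexity and Pinsker's inequality, the expected total variation is at most $2\mathbb P(\mathcal G^c)+Ce^{-\Gamma\rho/4}+o(1)$. ∎

### A.2 Proof of Theorem 2

Take $p=d$. We reject whenever the singular values of $\mathbf X$, or of $\mathbf X$ with one row deleted, leave $[c\sqrt n,C\sqrt n]$. Assume from now on that they do not.

**Step 1: The weights.** Let $\chi$ be smooth and convex, with $\chi(r)=0$ for $r\le-1$ and $\chi(r)=r$ for $r\ge1$. Then $\chi(r)\ge r_+$. For a large constant $\lambda$, take every $\phi_i$ to be

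$$\phi(u)=u-\lambda\chi(1-u).$$

Since $1\le\phi'\le1+\lambda$, system (7) has a unique solution $u(y)$ for every $y$. The identity $\sum_ju_j\phi(u_j)=0$ gives $\|u\|\le|\phi(0)|\sqrt n$, and all index sets are regular. Fix a smooth $\psi\ge1/2$ with bounded first and second derivatives and with $\psi(u)=u$ for $u\ge1$. Set $w_i(y)=\psi(u_i(y))$.

Suppose $y$ satisfies the conclusion of Lemma 1(b), and let $t=\phi(u)=Ab$. If $t_j>0$ then $u_j\ge t_j$, and if $t_j<0$ then $u_j<2$. Therefore

$$0=t^\top u\ge\|t_+\|^2-2\sqrt n\|t\|,$$

which gives $\|t\|\le2\sqrt n/\delta^2$. Since $\lambda(1-u_j)_+\le1+|t_j|$, we obtain $\|w-u\|\le C\sqrt n/\lambda$, with $C$ independent of $\lambda$.

Let $\|\beta-\beta_0\|\ge\epsilon$ and $x=A(\beta-\beta_0)$. Then $u^\top x=0$ and $\|x\|\ge c\epsilon\sqrt n$. Using $e^{-r}\ge1-r+(-r)_+^2/2$, and Lemma 1(b) for $-x$,

$$\sum_iw_ie^{-x_i}\ge\sum_iw_i-\frac{C\sqrt n}\lambda\|x\|+\frac{\delta^2}4\|x\|^2\ge\sum_iw_i+4\eta n. \tag{15}$$

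The last inequality holds for suitable $\lambda$ and $\eta>0$ that depend on $\epsilon$ but not on $\beta$.

**Step 2: Approximate balance.** Define

$$\mathrm{Out}(y)=\frac1n\sum_iw_i(y),\qquad \mathrm{In}(y)=\frac1n\sum_iw_i(y^{\{i\}})\frac{P_{\beta_0}(y^{\{i\}})}{P_{\beta_0}(y)}.$$

These have the same mean under $P_{\beta_0}$. Flipping $y_i$ negates $S_i$. Lemma 2(b) also holds for the flipped data, by the change of measure behind (6). With $H(u)=\phi(u)+\bar\tau u$, it follows that

$$\mathrm{In}(y)=\frac1n\sum_ie^{-\gamma_0W_i}\,\psi\big(H^{-1}(-H(u_i))\big)+\mathcal O(n^{-1/2}).$$

By Lemma 2(c), both averages concentrate around deterministic numbers. Their means agree, and their second moments grow at most polynomially, so both equal $\mu_n+\mathcal O(n^{-1/2})$ for one bounded sequence $\mu_n\geq 0$.

**Step 3: The test.** Let $\mathcal A_0$ consist of those $y$ that satisfy the conclusion of Lemma 1(b), $\mathrm{Out}(y)\ge\mu_n-\eta$ and $\mathrm{In}(y)\le\mu_n+\eta$. Its complement is negligible. Let $\mathcal A_k$ consist of those $y$ whose Hamming ball of radius $k$ lies in $\mathcal A_0$. By (6) and a union bound, $\mathbb P(y\in\mathcal A_k)\to1$ for every fixed $k$.

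Write $\Lambda=P_\beta/P_{\beta_0}$, so that $\Lambda(y^{\{i\}})=\Lambda(y)e^{-x_i}$. By (15),

$$
\begin{aligned}
(\mu_n+3\eta)P_\beta(\mathcal A_{k+1})
&\le\sum_{y\in\mathcal A_{k+1}}P_{\beta_0}(y)\,\frac1n\sum_iw_i(y)\Lambda(y^{\{i\}})\\
&\le\sum_{y'\in\mathcal A_k}P_\beta(y')\,\mathrm{In}(y')\le(\mu_n+\eta)P_\beta(\mathcal A_k).
\end{aligned}\tag{16}
$$

Hence $P_\beta(\mathcal A_k)\le(1-c)^k$, uniformly over $\mathbf X$ and the alternatives. Taking $\mathcal A=\mathcal A_k$ with $k\to\infty$ sufficiently slowly proves the theorem. ∎

## B Proofs of Lemmas

**Proof of Lemma 1.** We use the escape theorem of Gordon (1988), in the form obtained with Gaussian concentration. Let $\mathcal T$ be a closed subset of the unit sphere, let $\mathbf Z$ be standard Gaussian, and let $w=\mathbb E\sup_{u\in\mathcal T}\mathbf Z^\top u$ be the width of $\mathcal T$. If $w<\sqrt{k-1}$, a uniformly random subspace of codimension $k$ meets $\mathcal T$ with probability at most $\exp\{-(\sqrt{k-1}-w)^2/2\}$.

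Condition on $\mathbf W$. Let $r$ attain (2) and put $v=\mathbf Z-r\mathbf W$. The empirical averages of functions of $W_i$ used below have subexponential summands. They are therefore within any fixed tolerance of their means with probability $1-O(e^{-cn})$.

(a) For $|J|=\lfloor\delta n\rfloor$, let $\mathcal T_J$ consist of the unit vectors $u\perp\mathbf W$ with $u_j\le\delta/\sqrt n$ outside $J$. Any unit vector violating the claim lies in $\mathcal T_J\cap\ker G^\top$ for some $J$. On $\mathcal T_J$,

$$-\mathbf Z^\top u=-v^\top u\le\|v_+\|+\|v_J\|+\delta\|v\|.$$

For every $L$, we have $\|\mathbf W_J\|^2\le L^2\delta n+\sum_jW_j^21\{|W_j|>L\}$. Given $\eta>0$, choosing $L$ large and then $\delta$ small therefore bounds all the widths by $\sqrt n(\sqrt{\kappa_\star}+\eta)$. Take $\eta<\sqrt{\kappa'}-\sqrt{\kappa_\star}$. Each $\mathcal T_J$ then meets $\ker G^\top$ with probability at most $e^{-c'n}$, where $c'$ does not depend on $\delta$. For small $\delta$, a union bound over $J$ proves the claim.

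(b) Let $\Pi$ project onto $\mathbf W^\perp$. The column space of $\Pi A$ is a uniformly random subspace of $\mathbf W^\perp$ with codimension $n-p$. Suppose $t=\alpha\mathbf W+\Pi t$ is nonzero and $\|t_+\|\le\delta\|t\|$. Since $W$ takes both signs,

$$c\|\alpha\mathbf W\|\le\|(\alpha\mathbf W)_+\|\le\delta\|t\|+\|\Pi t\|.$$

So $\|t\|\le C\|\Pi t\|$ for small $\delta$. Normalizing to $\|\Pi t\|=1$,

$$\mathbf Z^\top\Pi t\le\|\mathbf Z-v_+\|+C\delta\|v_+\|+C|v_+^\top\mathbf W|/\|\mathbf W\|.$$

Optimality of $r$ gives $\mathbb E[W(Z-rW)_+]=0$, and hence $\mathbb E[Z-(Z-rW)_+]^2=1-\kappa_\star$. For any $\eta>0$ and small $\delta$, the set of these vectors $\Pi t$ therefore has width at most $\sqrt n(\sqrt{1-\kappa_\star}+\eta)$. Since $1-\kappa_\star<1-\kappa'$, the escape theorem applies. ∎

**Proof of Lemma 2.** We begin with two facts about (8). Write its minimizer as $Va=v_0+k$, where $v_0=A_I(A_I^\top A_I)^{-1}a$ and $k\in\ker A_I^\top$. Optimality gives $k^\top D(v_0+k)=0$, so $\|k\|\le C\|v_0\|$. Together with the Lagrange condition, this yields

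$$\|V\|\le C/\sqrt n,\qquad DV=A_IM_I(D),\qquad\|M_I(D)\|\le C/n. \tag{17}$$

Next, suppose $D$ and $D+E$ are both as in (R3), and let $v=Va$ be the minimizer for $D$. The minimum for $D+E$ is

$$v^\top(D+E)v+\min_{k\in\ker A_I^\top}\{2k^\top Ev+k^\top(D+E)k\}.$$

Consequently,

$$\big|a^\top\{M_I(D+E)-M_I(D)\}a-v^\top Ev\big|\le C\|Ev\|^2. \tag{18}$$

*LOO expansion.* Fix $i$, and mark by $\circ$ the quantities computed without observation $i$. Let $v=V^\circ a_i$ and $q^\circ=a_i^\top M^\circ a_i$. Condition on the other observations. Gaussian moment bounds for linear and quadratic forms, with (17), give

$$S_i=\mathcal O(1),\quad\|v\|=\mathcal O(1),\quad\|v\|_4^2=\mathcal O(n^{-1/2}),\quad q^\circ=\operatorname{tr}M^\circ+\mathcal O(n^{-1/2}).$$

Outside a negligible event, $q^\circ\ge\tau_-/2$. The equation $\phi_i(r)+q^\circ r=S_i$ then has a unique solution, and $r=\mathcal O(1)$. Define

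$$\tilde u_{-i}=u^\circ-rv,\qquad\tilde u_i=r,\qquad\tilde b=b^\circ-rM^\circ a_i.$$

Then $A^\top\tilde u=0$, and $\|\tilde u\|\le2R\sqrt n$ outside a negligible event. The residual $\phi(\tilde u)-A\tilde b$ vanishes in coordinate $i$. By (17) and Taylor's theorem, its other coordinates are $O(r^2v_j^2)$. Since $u-\tilde u\in\ker A^\top$, condition (R3) gives

$$c\|u-\tilde u\|^2\le(u-\tilde u)^\top\{\phi(u)-\phi(\tilde u)\}\le Cr^2\|v\|_4^2\,\|u-\tilde u\|.$$

Thus $\|u-\tilde u\|=\mathcal O(n^{-1/2})$. In particular, $\Delta=u_{-i}-u^\circ$ satisfies $\|\Delta\|=\mathcal O(1)$ and $\|\Delta\|_4^2=\mathcal O(n^{-1/2})$.

Suppose the numbers $f_j$ and functions $\psi_j$ do not depend on observation $i$, with $\|f\|=\mathcal O(\sqrt n)$ and $\psi_j',\psi_j''$ bounded. Then

$$\sum_{j\ne i}f_j\{\psi_j(u_j)-\psi_j(u_j^\circ)\}=\mathcal O(1). \tag{19}$$

Indeed, with $k_j=f_j\psi_j'(u_j^\circ)$, the linear term is $-r\,k^\top V^\circ a_i+\mathcal O(1)=\mathcal O(1)$. The remainder is at most $C\|f\|\|\Delta\|_4^2=\mathcal O(1)$.

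*Leverages and traces.* Let $E=D_{-i}-D^\circ$, so that $\|E\|\le C$ and $\|E\|_F=\mathcal O(1)$. Applying (18) with $a=a_i$ gives

$$|q_i-q^\circ|\le C\|E\|_F\|v\|_4^2=\mathcal O(n^{-1/2}).$$

Summing (18) over an orthonormal basis gives

$$\operatorname{tr}M_{-i}(D_{-i})-\operatorname{tr}M^\circ=\sum_{j\ne i}(V^\circ V^{\circ\top})_{jj}E_{jj}+O(\|E\|_F^2/n)=\mathcal O(1/n).$$

The last step uses (19) with $f_j=n(V^\circ V^{\circ\top})_{jj}$ and $\psi_j=\phi_j'$.

If $a_i^\top M_{-i}(D_{-i})a=0$, the minimizer without row $i$, extended by zero, satisfies the Lagrange condition of the full problem. So $M_{[n]}(D)-M_{-i}(D_{-i})$ has rank at most one. Its norm is at most $C/n$, and therefore

$$\operatorname{tr}M_{[n]}(D)-\operatorname{tr}M^\circ=\mathcal O(1/n). \tag{20}$$

*Concentration.* Let $\zeta$ be a function of independent observations, and let $\zeta^{(i)}$ not depend on the $i$-th one. For $k\ge2$, Burkholder's inequality gives

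$$\|\zeta-\mathbb E\zeta\|_{L^k}\le C_k\Big(\sum_i\|\zeta-\zeta^{(i)}\|_{L^k}^2\Big)^{1/2}.$$

Apply this to the trace and to the average in (c), setting each full or LOO quantity to zero when its index set is not regular. All their moments grow at most polynomially, so negligible events do not affect the bounds. By (19) and (20), the increments are $\mathcal O(1/n)$. This proves (c) and shows that $\operatorname{tr}M_{[n]}(D)=\bar\tau+\mathcal O(n^{-1/2})$.

Hence $q^\circ$ and $q_i$ both equal $\bar\tau+\mathcal O(n^{-1/2})$, which proves (a). Part (b) follows from $\phi_i(r)+q^\circ r=S_i$ and $u_i=r+\mathcal O(n^{-1/2})$. ∎

**Proof of Lemma 3.** The function $B$ vanishes unless $t\in(\rho/2,1-\rho/2)$, and all its derivatives are bounded. Together with $g(r)+g(-r)=1$, this gives the boundary values of $F$. It also gives $F_t=g(\Gamma t)>0$ and $F_u=0$ for $|t|\le\rho/2$.

Put $E=\mathcal LB-\Gamma^{-1}\mathcal L^2B$. Differentiating (9),

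$$(\mathcal LF)(t,u)=g(\Gamma t)+E(t,u)+e^{\Gamma t}E(-t,-u).$$

Since $e^{\Gamma t}g(-\Gamma t)=g(\Gamma t)$, equation (5) follows.

The integral in (9) is $t_++O(1/\Gamma)$, and the last term vanishes for $t\ge0$. Hence $F=K(t_+,u)+O(1/\Gamma)$.

For $t\ge\rho/4$,

$$F_t=K_t+O(1/\Gamma),\qquad F_u=K_u+O(1/\Gamma).$$

For $t\le-\rho/4$,

$$e^{-\Gamma t}F_t=(\mathcal LK)(-t,-u)+O(1/\Gamma),\qquad e^{-\Gamma t}F_u=O(1/\Gamma).$$

In both displays, the first two derivatives of the error terms are also $O(1/\Gamma)$. Since $K_u=-g'(u)(K_0-K_1)\le0$, we have $\mathcal LK\ge K_t\ge c$. Thus $F_t>0$ for large $\Gamma$, and taking ratios proves the claims about $m$. ∎
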